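\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\init}{\mathrm{init}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\obs}[1]{\|#1\|_{\Phi}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Analysis of Gradient Descent for Robust PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yi, Park, Chen and Caramanis showed that factored gradient descent, combined with a sorting-based outlier estimator, solves robust PCA at a linear rate from full or partial observations. We give a short, self-contained proof of their guarantees, with the same algorithms, step sizes and contraction factors. The key observation is that their estimator is, within a factor $\sqrt2$, a projection onto the matrices with sparse rows and columns. This makes it unnecessary to analyze which outliers are found and which are missed, and a single one-step estimate covers both observation models. The argument also weakens the hypotheses. In particular, local convergence holds at corruption level of order $1/(\mu r)$ instead of $1/(\kappa^2\mu r)$, where $r$, $\mu$ and $\kappa$ are the rank, incoherence and condition number.
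\end{abstract}

\section{Introduction}

\emph{Robust principal component analysis} asks for a low-rank matrix when some of its entries have been altered arbitrarily and others may be missing. One of the fastest provable methods is due to Yi, Park, Chen and Caramanis \cite{YPCC}. It discards the residuals that are large in both their row and their column, takes a gradient step on the low-rank factors, and repeats.

The method is simple, but its analysis is long. The proofs in \cite{YPCC} use fifteen lemmas, import four results from the low-rank recovery literature, and carry out the descent argument separately for full and for partial observations. We prove the same guarantees from four elementary deterministic lemmas. Partial observations need one more lemma, which follows directly from the Chernoff and matrix Bernstein inequalities.

\subsection{The Model and Related Work}

The data are $Y=M^*+S^*$, where $M^*$ is $\mu$-incoherent with rank $r$ and condition number $\kappa$, and at most an $\alpha$-fraction of each row and column of $S^*$ is nonzero. This deterministic model comes from \cite{CSPW}. Convex relaxation succeeds in it for $\alpha\lesssim1/(\mu r)$ \cite{HKZ}. The method of \cite{YPCC} is much cheaper: for a fully observed, well-conditioned $d\times d$ matrix it reaches accuracy $\varepsilon$ in time $O(rd^2\log(1/\varepsilon))$.

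The later analyses known to us concern other algorithms, so they do not imply the theorems of \cite{YPCC}. The closest is by Zhang and Yang \cite{ZY}, who use the same estimator with gradient descent on the fixed-rank manifold. They obtain local convergence for $\alpha\lesssim1/(\mu r)$. They need to overestimate $\alpha$ by a large factor, and under partial observations their basin shrinks with the sampling rate. Zhang, Wang and Gu \cite{ZWG} add a second thresholding step and track the low-rank and sparse errors jointly. Tong, Ma and Chi \cite{TMC} precondition the gradient and obtain recovery from full observations for $\alpha\lesssim1/(\kappa\mu r^{3/2})$, by an induction on both the Frobenius error and the row norms. Ge, Jin and Zheng \cite{GJZ} describe the landscape when the estimator is replaced by an exact projection, computed by network flow. Wang and Wei \cite{WW} treat partial observations for singular value projection by a leave-one-out argument.

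Several ingredients below are borrowed, although we prove all of them. Balancing descent against smoothness is the scheme of \cite{CW,YPCC}, and the outline of the initialization argument is that of \cite{YPCC}. Lemma~\ref{lem:sparse} records the near-orthogonality of sparse and incoherent matrices, familiar from \cite{CSPW,HKZ,YPCC,ZY}. Lemma~\ref{lem:growth} combines a weaker form of a Procrustes inequality of Tu et al.\ \cite{Tu} (see also \cite{GJZ}) with a lifting identity used in \cite{Tu,YPCC}. The sampling estimates of Lemma~\ref{lem:sampling} are standard \cite{Recht,Chen}, and the random graph bound \eqref{eq:graph} follows \cite{KMO,CW,YPCC}.

\subsection{Our Contributions}

The proof is shorter for three reasons.
\begin{enumerate}
\item \emph{The estimator is a near projection} (Lemma~\ref{lem:proj}). In \cite{YPCC} the entries are split according to whether they are corrupted and whether they are flagged, and the missed outliers are bounded by order statistics. The resulting bounds blow up as the overestimation factor $\gamma$ tends to $1$. We replace this by one norm inequality, which has a four-line proof and holds at $\gamma=1$. We have not found its Frobenius form in the literature.
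\item \emph{Everything is compared with one energy, measured on the observed entries} (Lemma~\ref{lem:step}). The loss and the regularizer need no separate descent and smoothness lemmas, and the partially observed case needs no second descent argument.
\item \emph{Two matrix inequalities do the rest.} One Cauchy--Schwarz bound controls the sparse error, the step size and the concentration on the tangent space. One global growth inequality serves both initialization and convergence.
\end{enumerate}
As a by-product, the convergence theorems hold under weaker conditions, shown here for $d\times d$ matrices and up to absolute constants in the last three rows.
\begin{center}
\begin{tabular}{lcc}
\hline
& \cite{YPCC} & this paper\\
\hline
factor $\gamma$ (full, partial) & $2$, $\ 3$ & $\ge1$, $\ \ge2$\\
corruption level, for bounded $\gamma$ & $1/(\kappa^2\mu r)$ & $1/(\mu r)$\\
radius of the basin & $\sqrt{\sigma_r/\kappa}$ & $\sqrt{\sigma_r}$\\
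sampling rate (see Remark~\ref{rem:alpha}) & $\kappa^4\mu^2r^2\log d/d$ & $\kappa^2\mu^2r^2\log d/d$\\
\hline
\end{tabular}
\end{center}
For completion without outliers, this radius and the $\kappa^2$ dependence were obtained by Zheng and Lafferty \cite{ZL} with a smaller step size.

\subsection{Organization and Notation}

Sections~\ref{sec:setup} and~\ref{sec:alg} recall the problem and the algorithms. Section~\ref{sec:main} states the results, and Sections~\ref{sec:proofs} and~\ref{sec:tech} prove them.

We write $\|A\|$, $\fro A$, $\|A\|_\infty$ and $\|A\|_{2,\infty}$ for the operator norm, the Frobenius norm, the largest absolute entry and the largest Euclidean row norm. The matrix $[U;V]$ is $U$ stacked on $V$. For a closed convex set $\cC$, $\Pi_\cC$ is the Euclidean projection. For an index set $\Phi$, $\Pi_\Phi$ sets the entries outside $\Phi$ to zero. Throughout,
\[
d=\max\{d_1,d_2\},\qquad n=\min\{d_1,d_2\},\qquad c_0=1/300,
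\]
and $C$ is a sufficiently large absolute constant.

\section{Problem Setup}\label{sec:setup}

Let $M^*\in\R^{d_1\times d_2}$ have rank $r$, compact SVD $L^*\Sigma^*R^{*\top}$, singular values $\sigma_1\ge\dots\ge\sigma_r>0$ and condition number $\kappa=\sigma_1/\sigma_r$. We assume that it is \emph{$\mu$-incoherent}:
\[
\|L^*\|_{2,\infty}^2\le\mu r/d_1,\qquad\|R^*\|_{2,\infty}^2\le\mu r/d_2 .
\]
This implies $\mu\ge1$ and $\|M^*\|_\infty\le\mu r\sigma_1/\sqrt{d_1d_2}$. The tangent space at $M^*$ is
\[
\cK=\{L^*A^\top+A'R^{*\top}:A\in\R^{d_2\times r},\ A'\in\R^{d_1\times r}\}.
\]

Let $\cS_\beta$ be the set of $d_1\times d_2$ matrices with at most $\beta d_2$ nonzeros in each row and at most $\beta d_1$ in each column. We see $Y=M^*+S^*$, for a fixed $S^*\in\cS_\alpha$, on a set $\Phi$ that contains each index independently with probability $p$. Full observation is the case $p=1$. We put
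\[
\ip{A}{A'}_\Phi=p^{-1}\ip{\Pi_\Phi A}{A'},\qquad\obs A^2=\ip AA_\Phi .
\]

\section{Algorithms}\label{sec:alg}

The two algorithms of \cite{YPCC} differ only in their parameters:
\begin{center}
\textbf{Algorithm 1:} $p=1$, $\gamma_0=1$, $\lambda=\frac12$.\qquad\qquad
\textbf{Algorithm 2:} $p\le1$, $\gamma_0=2$, $\lambda=\frac1{16}$.
\end{center}

\paragraph{Sparse Estimation.}
Given $A$, mark the $\lfloor\beta d_2\rfloor$ entries of largest magnitude in each row and the $\lfloor\beta d_1\rfloor$ entries of largest magnitude in each column. Ties are resolved arbitrarily, and everything is marked if $\beta\ge1$. The matrix $\cT_\beta[A]$ agrees with $A$ on the entries marked twice and is zero elsewhere. Thus $\cT_\beta[A]\in\cS_\beta$.

\paragraph{Initialization.}
Let $S_\init=\cT_{\gamma_0p\alpha}[\Pi_\Phi Y]$ and $\bar Y=p^{-1}(\Pi_\Phi Y-S_\init)$. With $L\Sigma R^\top$ the top-$r$ SVD of $\bar Y$, set
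\[
F_\init=[U_\init;V_\init]=[L\Sigma^{1/2};R\Sigma^{1/2}].
\]

\paragraph{Gradient Method on Factorized Space.}
At a point $F=[U;V]$ define
\begin{equation}\label{eq:grad}
\begin{gathered}
S=\cT_{\gamma p\alpha}[\Pi_\Phi(Y-UV^\top)],\qquad G=\Pi_\Phi(UV^\top-Y)+S,\qquad B=U^\top U-V^\top V,\\
\nabla(F)=p^{-1}[GV;\,G^\top U]+\lambda[U;-V]B .
\end{gathered}
\end{equation}
Both $S$ and $G$ vanish outside $\Phi$. The direction $\nabla(F)$ is the gradient of $\frac12\obs{UV^\top+S-Y}^2+\frac\lambda4\fro B^2$ with $S$ held fixed. The iterates are
\[
F_0=\Pi_\cC(F_\init),\qquad F_{t+1}=[U_{t+1};V_{t+1}]=\Pi_\cC\big(F_t-\eta\nabla(F_t)\big),
\]
where
\[
\cC=\Big\{[U;V]:\ \|U\|_{2,\infty}^2\le\frac{2\mu r}{d_1}\|U_\init\|^2,\quad\|V\|_{2,\infty}^2\le\frac{2\mu r}{d_2}\|V_\init\|^2\Big\}.
\]

\section{Main Results}\label{sec:main}

Let $F^*=[L^*;R^*]\Sigma^{*1/2}$, and let $\dist(F)=\min_Q\fro{F-F^*Q}$, where $Q$ ranges over the $r\times r$ orthogonal matrices. Theorems and corollaries carry the same numbers as their counterparts in \cite{YPCC}. In the two convergence theorems $F_\init$ may be any starting point.

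\subsection{Analysis of Algorithm 1}

\begin{theorem}[Initialization]\label{thm:init}
Algorithm 1 satisfies $\dist(F_\init)\le23\,\alpha\mu r^{3/2}\sqrt{\kappa\sigma_1}$.
\end{theorem}

\begin{theorem}[Convergence]\label{thm:conv}
Run Algorithm 1 with $\gamma\ge1$ and $\eta=c/\sigma_1$, where $0<c\le1/24$. If $\gamma\alpha\mu r\le c_0^2$ and $\dist(F_\init)\le c_0\sqrt{\sigma_r}$, then $\dist(F_0)\le\dist(F_\init)$ and
\[
\dist^2(F_t)\le\Big(1-\frac c{8\kappa}\Big)^t\dist^2(F_0)\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{corollary}\label{cor:full}
Take $\gamma$ and $\eta$ as in Theorem~\ref{thm:conv}, let $1\le\omega\le\sqrt\kappa$, and suppose
\begin{equation}\label{eq:alpha}
\alpha\le\frac{c_0^2}{\gamma\,\omega\kappa\mu r^{3/2}} .
\end{equation}
For every $\varepsilon\in(0,1)$, Algorithm 1 achieves $\fro{U_tV_t^\top-M^*}\le\varepsilon\sigma_r$ once $t\ge\frac{16\kappa}c\log\frac{\sqrt\kappa}{\omega\varepsilon}$.
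\end{corollary}

The choice $\omega=\sqrt\kappa$ gives Corollary 1 of \cite{YPCC}, with $O(\kappa\log(1/\varepsilon))$ iterations and hence the same running time. The choice $\omega=1$ gives the tolerance $1/(\kappa\mu r^{3/2})$ that \cite{ZY,TMC} obtain for modified algorithms.

\begin{remark}[Tuning]
Theorem~\ref{thm:conv} covers $\gamma=1$, the value used in the video experiments of \cite{YPCC}. Its proof also remains valid if $\Pi_\cC$ is omitted.
\end{remark}

\subsection{Analysis of Algorithm 2}

\begin{theorem}[Initialization, partial observations]\label{thm:initp}
Let $0<\epsilon\le\sqrt r$ and $p\ge8\big(\frac{\mu r^2}{\epsilon^2}+\frac1\alpha\big)\frac{\log d}n$. With probability at least $1-4/d$, Algorithm 2 satisfies
\[
\dist(F_\init)\le\big(46\,\alpha\mu r^{3/2}+6\epsilon\big)\sqrt{\kappa\sigma_1}.
\]
\end{theorem}

\begin{theorem}[Convergence, partial observations]\label{thm:convp}
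Run Algorithm 2 with $\gamma\ge2$ and $\eta=c/(\mu r\sigma_1)$, where $0<c\le1/96$. Suppose $\gamma\alpha\mu r\le c_0^2$ and $p\ge C\big(\kappa^2\mu^2r^2+\frac1\alpha\big)\frac{\log d}n$. With probability at least $1-8/d$, simultaneously for all $F_\init$ with $\dist(F_\init)\le c_0\sqrt{\sigma_r}$, we have $\dist(F_0)\le\dist(F_\init)$ and
\[
\dist^2(F_t)\le\Big(1-\frac c{64\mu r\kappa}\Big)^t\dist^2(F_0)\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{corollary}\label{cor:part}
Take $\gamma$ and $\eta$ as in Theorem~\ref{thm:convp}, and let $1\le\omega\le\sqrt\kappa$. Suppose that \eqref{eq:alpha} holds and $p\ge C\big(\omega^2\kappa^2\mu^2r^2+\frac1\alpha\big)\frac{\log d}n$. With probability at least $1-12/d$, for every $\varepsilon\in(0,1)$, Algorithm 2 achieves $\fro{U_tV_t^\top-M^*}\le\varepsilon\sigma_r$ once $t\ge\frac{128\mu r\kappa}c\log\frac{\sqrt\kappa}{\omega\varepsilon}$.
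\end{corollary}

Again $\omega=\sqrt\kappa$ gives the iteration count of \cite{YPCC}.

\begin{remark}[The term $1/\alpha$]\label{rem:alpha}
Theorem 4 and Corollary 2 of \cite{YPCC} do not display this term, although Theorem 3 and Lemmas 6 and 7 there, on which they rest, assume it. The term excludes no matrix $S^*$. Since $\cS_\alpha$ grows with $\alpha$, one may run the algorithm with the largest admissible $\alpha$, and for bounded $\gamma$ the other term then absorbs $1/\alpha$. It is also unnecessary when $S^*=0$.

It cannot be dropped if the algorithm is run with a very small $\alpha$. Let $M^*$ be the $d\times d$ all-ones matrix, let $S^*$ be a $0/1$ matrix with two ones in each row and column, and take $\alpha=2/d$, $p=1/6$, $\gamma=3$. The estimator keeps at most one entry per row. With probability $1-(35/36)^d$ some row contains two observed outliers, and then the iteration started at $F^*$ moves away from the solution set.
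\end{remark}

\section{Proofs}\label{sec:proofs}

A reader interested only in full observations may set $p=1$, read $\obs\cdot$ as $\fro\cdot$, and skip Sections~\ref{sec:initp}--\ref{sec:corp} and~\ref{sec:sampling}.

\subsection{Proof of Theorem~\ref{thm:init}}

The next three lemmas, proved in Section~\ref{sec:tech}, serve both phases of both algorithms.

\begin{lemma}[Near projection]\label{lem:proj}
For every matrix $A$ and every $S'\in\cS_\beta$,
\[
\fro{A-\cT_\beta[A]}\le\sqrt2\,\fro{A-S'},\qquad\|A-\cT_\beta[A]\|_\infty\le\|A-S'\|_\infty .
\]
\end{lemma}

\begin{lemma}[Sparse matrices]\label{lem:sparse}
Let $N\in\cS_\beta$. Then:
\begin{enumerate}
\item[(i)] $\|N\|\le\beta\sqrt{d_1d_2}\,\|N\|_\infty$;
\item[(ii)] $\fro{NV}^2+\fro{N^\top U}^2\le2\beta\nu\fro N^2$ whenever $\|U\|_{2,\infty}^2\le\nu/d_1$ and $\|V\|_{2,\infty}^2\le\nu/d_2$;
\item[(iii)] $\fro{\Pi_\cK N}^2\le2\beta\mu r\fro N^2$.
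\end{enumerate}
\end{lemma}

\begin{lemma}[Growth]\label{lem:growth}
Every $F=[U;V]$ satisfies
\[
\sigma_r\dist^2(F)\le4\fro{UV^\top-M^*}^2+\fro{U^\top U-V^\top V}^2 .
\]
\end{lemma}

We treat general $p$. Suppose that $\Pi_\Phi S^*\in\cS_{\gamma_0p\alpha}$, and consider
\[
N=\Pi_\Phi S^*-S_\init=(\Pi_\Phi Y-S_\init)-\Pi_\Phi M^*\in\cS_{2\gamma_0p\alpha}.
\]
Lemma~\ref{lem:proj} with $S'=\Pi_\Phi S^*$ gives $\|N\|_\infty\le2\|M^*\|_\infty$, so $\|N\|\le4\gamma_0p\alpha\mu r\sigma_1$ by Lemma~\ref{lem:sparse}(i). The matrix $U_\init V_\init^\top$ is a best rank-$r$ approximation of $\bar Y=p^{-1}(N+\Pi_\Phi M^*)$. Its difference from $M^*$ therefore has operator norm at most $2\|\bar Y-M^*\|$ and rank at most $2r$. Since $U_\init^\top U_\init=V_\init^\top V_\init$, Lemma~\ref{lem:growth} yields
\begin{equation}\label{eq:init}
\dist(F_\init)\le4\sqrt{2r/\sigma_r}\,\Big(4\gamma_0\alpha\mu r\sigma_1+\|p^{-1}\Pi_\Phi M^*-M^*\|\Big).
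\end{equation}
Taking $p=\gamma_0=1$ proves the theorem, as $16\sqrt2<23$.\qed

\subsection{Proof of Theorem~\ref{thm:conv}}\label{sec:conv}

Given $F=[U;V]$, let $Z=[Z_U;Z_V]=F^*Q$ attain $\rho=\dist(F)$. Along with \eqref{eq:grad}, write
\[
\Delta=[\Delta_U;\Delta_V]=F-Z,\qquad
E=UV^\top-M^*=\underbrace{Z_U\Delta_V^\top+\Delta_UZ_V^\top}_{K\,\in\,\cK}+\underbrace{\Delta_U\Delta_V^\top}_{D}.
\]
The following deterministic estimate is proved in Section~\ref{sec:step}.

\begin{lemma}[One step]\label{lem:step}
Let $\frac1{16}\le\lambda\le\frac12$, $\ell\ge1$ and $0<\eta\le1/(24\ell\sigma_1)$. Suppose that $\Pi_\Phi S^*\in\cS_{\gamma p\alpha}$, $\gamma\alpha\mu r\le c_0^2$, $\rho\le c_0\sqrt{\sigma_r}$, and
\begin{enumerate}
\item[(a)] $\fro K\le\frac54\obs K$;
\item[(b)] $\obs D\le c_0\sqrt{\sigma_r}\,\rho$;
\item[(c)] $\fro{GV}^2+\fro{G^\top U}^2\le4p\ell\sigma_1\fro G^2$.
\end{enumerate}
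Then $\dist^2(F-\eta\nabla(F))\le(1-\lambda\eta\sigma_r/4)\rho^2$.
\end{lemma}

Whenever $\dist(F)\le c_0\sqrt{\sigma_r}$, the triangle inequality places $\|U\|^2$ and $\|V\|^2$ in $[\sigma_1/2,2\sigma_1]$. Apply this to $F_\init$. By incoherence, the convex set $\cC$ contains every $F^*Q$, so $\Pi_\cC$ does not increase $\dist$.

For $p=1$ and $\rho\le c_0\sqrt{\sigma_r}$, condition (a) is trivial, (b) follows from $\fro D\le\rho^2$, and (c) holds with $\ell=1$. By induction, each iteration multiplies $\dist^2$ by at most $1-\eta\sigma_r/8=1-c/(8\kappa)$.\qed

\subsection{Proof of Corollary~\ref{cor:full}}\label{sec:cor}

Since $\sqrt{\kappa\sigma_1}=\kappa\sqrt{\sigma_r}$, Theorem~\ref{thm:init} and \eqref{eq:alpha} give $\dist(F_\init)\le c_0\sqrt{\sigma_r}/\omega$. Hence Theorem~\ref{thm:conv} applies. At every iterate, $E=\Delta_UV^\top+Z_U\Delta_V^\top$ satisfies $\fro E\le2\sqrt{\sigma_1}\,\rho$. Therefore
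$\fro{U_tV_t^\top-M^*}\le(\sqrt\kappa/\omega)\,e^{-ct/(16\kappa)}\sigma_r$.\qed

\subsection{Proof of Theorem~\ref{thm:initp}}\label{sec:initp}

Randomness enters only through the next lemma, proved in Section~\ref{sec:sampling}.

\begin{lemma}[Sampling]\label{lem:sampling}
Each of the following holds with probability at least $1-2/d$.
\begin{enumerate}
\item[(i)] If $A\in\cS_\beta$ is fixed and $p\ge\frac{8\log d}{\beta n}$, then $\Pi_\Phi A\in\cS_{2p\beta}$.
\item[(ii)] If $M$ is a fixed $\mu'$-incoherent matrix of rank $r'$, $0<\tau\le1$ and $p\ge\frac{8\mu'r'\log d}{\tau^2n}$, then $\|p^{-1}\Pi_\Phi M-M\|\le\tau\|M\|$.
\item[(iii)] If $p\ge\frac{144\mu r\log d}n$, then $\fro K\le\frac54\obs K$ for all $K\in\cK$.
\end{enumerate}
\end{lemma}

Apply (i) to $S^*$, and (ii) to $M^*$ with $\tau=\epsilon/\sqrt r$. The theorem follows from \eqref{eq:init} with $\gamma_0=2$.\qed

\subsection{Proof of Theorem~\ref{thm:convp}}

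The all-ones matrix lies in $\cS_1$, is $1$-incoherent of rank one, and has norm $\sqrt{d_1d_2}$. Apply parts (i) and (ii) of Lemma~\ref{lem:sampling} to it, with $\tau=c_0^2/(9\kappa\mu r)$. Also apply (i) to $S^*$, and apply (iii). These four events do not depend on $F_\init$, and they hold together with probability at least $1-8/d$. The last two give $\Pi_\Phi S^*\in\cS_{\gamma p\alpha}$ and condition (a) of Lemma~\ref{lem:step}.

It remains to check (b) and (c) for $F\in\cC$ with $\rho\le c_0\sqrt{\sigma_r}$. As $\|U_\init\|^2,\|V_\init\|^2\le2\sigma_1$, the factors $U,V$ satisfy the row bounds of Lemma~\ref{lem:sparse}(ii) with $\nu=4\mu r\sigma_1$. The matrix $G$ is supported on $\Phi$, so $G\in\cS_{2p}$. This gives (c) with $\ell=4\mu r$.

For (b), let $x$ and $y$ list the squared row norms of $\Delta_U$ and $\Delta_V$. Then $\|x\|_1+\|y\|_1=\rho^2$, $\|x\|_\infty\le9\mu r\sigma_1/d_1$ and $\|y\|_\infty\le9\mu r\sigma_1/d_2$. Using $\|x\|_2^2\le\|x\|_\infty\|x\|_1$, and likewise for $y$, we get
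\begin{equation}\label{eq:graph}
\begin{aligned}
\obs D^2\le\frac1p\sum_{(i,j)\in\Phi}x_iy_j
&\le\|x\|_1\|y\|_1+\tau\sqrt{d_1d_2}\,\|x\|_2\|y\|_2\\
&\le\tfrac14\rho^4+\tfrac92\tau\mu r\sigma_1\rho^2\le c_0^2\sigma_r\rho^2 .
\end{aligned}
\end{equation}
The induction of Section~\ref{sec:conv} now applies, with factor $1-\eta\sigma_r/64=1-c/(64\mu r\kappa)$.\qed

\subsection{Proof of Corollary~\ref{cor:part}}\label{sec:corp}

Theorem~\ref{thm:initp} with $\epsilon=c_0/(12\omega\kappa)$ gives $\dist(F_\init)\le c_0\sqrt{\sigma_r}/\omega$. Conclude as in Section~\ref{sec:cor}, using Theorem~\ref{thm:convp}.\qed

\subsection{Proof of Lemma~\ref{lem:step}}\label{sec:step}

We compare every quantity with the energy
\[
h^2=\obs E^2+\tfrac\lambda2\fro B^2 .
\]
Put $s=c_0\sqrt{\sigma_r}\,\rho\ge\rho^2$ and $H=\Delta_U^\top\Delta_U-\Delta_V^\top\Delta_V$. Each of $\fro H$, $\fro D$ and $\obs D$ is at most $s$.

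\paragraph{Distance.}
By (a), $\fro K\le\frac54(\obs E+s)$, and so $\fro E\le\frac54\obs E+\frac94s$. Lemma~\ref{lem:growth} and $4\le2/\lambda$ give
\[
\sqrt{\sigma_r}\,\rho\le\tfrac54\big(4\obs E^2+\fro B^2\big)^{1/2}+\tfrac92s\le\tfrac54\sqrt{2/\lambda}\;h+\tfrac92c_0\sqrt{\sigma_r}\,\rho .
\]
Moving the last term to the left, we obtain in turn
\begin{equation}\label{eq:dist}
\lambda\sigma_r\rho^2\le4h^2,\qquad s\le8c_0h,\qquad\fro K\le2h .
\end{equation}

\paragraph{Sparse error.}
Lemma~\ref{lem:proj} with $A=\Pi_\Phi(S^*-E)$ and $S'=\Pi_\Phi S^*$ says that
\begin{equation}\label{eq:G}
\obs G\le\sqrt2\,\obs E .
\end{equation}
Hence $N=G-\Pi_\Phi E=S-\Pi_\Phi S^*$ has $\obs N\le3h$. It is supported on $\Phi$ and lies in $\cS_{2\gamma p\alpha}$, so Lemma~\ref{lem:sparse}(iii) gives
\[
|\ip NK_\Phi|=p^{-1}|\ip{\Pi_\cK N}K|\le2\sqrt{\gamma\alpha\mu r}\,\obs N\fro K\le12c_0h^2 .
\]

\paragraph{Descent.}
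We have $\Delta_UV^\top+U\Delta_V^\top=E+D=K+2D$. Since $Z_U^\top Z_U=Z_V^\top Z_V$, the symmetric part of $U^\top\Delta_U-V^\top\Delta_V$ is $(B+H)/2$. Therefore
\begin{align*}
\ip{\nabla(F)}\Delta&=\ip{E+N}{E+D}_\Phi+\tfrac\lambda2\ip B{B+H}\\
&=h^2+\ip NK_\Phi+\ip{E+2N}D_\Phi+\tfrac\lambda2\ip BH\\
&\ge h^2-12c_0h^2-7hs-\tfrac12hs\ \ge\ (1-72c_0)h^2\ \ge\ \tfrac34h^2 .
\end{align*}

\paragraph{Combining pieces.}
By (c), \eqref{eq:G}, the bound $\|F\|\le\sqrt{2\sigma_1}+\rho\le2\sqrt{\sigma_1}$ and Cauchy--Schwarz,
\[
\fro{\nabla(F)}^2\le4\ell\sigma_1\big(\sqrt2\,\obs E+\lambda\fro B\big)^2\le4\ell\sigma_1(2+2\lambda)h^2\le\frac{h^2}{2\eta}.
\]
Thus $\fro{\Delta-\eta\nabla(F)}^2\le\rho^2-\frac32\eta h^2+\frac12\eta h^2=\rho^2-\eta h^2$. The first bound in \eqref{eq:dist} finishes the proof.\qed

\section{Proofs for Technical Lemmas}\label{sec:tech}

\subsection{Proof of Lemma~\ref{lem:proj}}

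Obtain $A^{\rm row}$ from $A$ by erasing the entries marked in their row, and $A^{\rm col}$ by erasing those marked in their column. The $k$ largest entries of a vector form a best $k$-sparse approximation to it, in $\ell_2$ and in $\ell_\infty$. So $A^{\rm row}$ and $A^{\rm col}$ are each no larger than $A-S'$ in either norm. Both claims follow from the entrywise identity
$|A-\cT_\beta[A]|=\max\{|A^{\rm row}|,|A^{\rm col}|\}$.\qed

\subsection{Proof of Lemma~\ref{lem:sparse}}

Let $V$ be any matrix with rows $v_1,\dots,v_{d_2}$. Cauchy--Schwarz on the support of each row $N_i$ gives
\[
\fro{NV}^2\le\sum_i\|N_i\|_2^2\sum_{j:\,N_{ij}\ne0}\|v_j\|_2^2 .
\]
For (i), take $V$ to be a unit vector, use $\|N_i\|_2^2\le\beta d_2\|N\|_\infty^2$, and note that each $j$ occurs at most $\beta d_1$ times. For (ii), the inner sum is at most $\beta\nu$, and the same argument applies to $N^\top U$. For (iii), the orthogonal decomposition
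\[
\Pi_\cK N=L^*L^{*\top}N+(I-L^*L^{*\top})NR^*R^{*\top}
\]
gives $\fro{\Pi_\cK N}^2\le\fro{N^\top L^*}^2+\fro{NR^*}^2$. Apply (ii) with $\nu=\mu r$.\qed

\subsection{Proof of Lemma~\ref{lem:growth}}

By the polar decomposition, we can choose $Z=F^*Q$ with $F^\top Z$ symmetric and positive semidefinite. Put $\Delta=F-Z$ and $P=F+Z$. Then $P^\top\Delta=F^\top F-Z^\top Z$ is symmetric, and $P^\top P\succeq Z^\top Z\succeq2\sigma_rI$. Hence $X=FF^\top-ZZ^\top=\frac12(P\Delta^\top+\Delta P^\top)$ satisfies
\[
\fro X^2=\tfrac12\fro{P\Delta^\top}^2+\tfrac12\fro{P^\top\Delta}^2\ge\sigma_r\fro\Delta^2\ge\sigma_r\dist^2(F).
\]
The off-diagonal blocks of $X$ are $UV^\top-M^*$ and its transpose. With $J=\operatorname{diag}(I_{d_1},-I_{d_2})$ we have $Z^\top JZ=0$, so
\begin{align*}
\fro X^2-4\fro{UV^\top-M^*}^2=\tr(JXJX)
&=\fro{F^\top JF}^2-2\fro{F^\top JZ}^2\\
&\le\fro{U^\top U-V^\top V}^2 .
\end{align*}
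The two displays prove the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:sampling}}\label{sec:sampling}

By the Chernoff bound, a binomial variable with mean at most $m$ exceeds $2m$ with probability at most $e^{-m/3}$. Part (i) follows by a union bound over the rows and columns.

For the other parts we use the matrix Bernstein inequality \cite[Theorem 1.6]{Tropp}. Let $\Xi_k$ be finitely many independent, centered $m_1\times m_2$ random matrices with $\|\Xi_k\|\le a$, and suppose that $\sum_k\mathbb E\,\Xi_k\Xi_k^\top$ and $\sum_k\mathbb E\,\Xi_k^\top\Xi_k$ have norm at most $v$. Then
\[
\Pr\Big(\Big\|\sum_k\Xi_k\Big\|\ge\tau\Big)\le(m_1+m_2)\exp\Big(-\frac{\tau^2/2}{v+a\tau/3}\Big).
\]
Let $w_{ij}=p^{-1}\mathbf 1\{(i,j)\in\Phi\}-1$. Let $X_{ij}$ be fixed matrices with at most $d^2$ rows and columns, such that each $X_{ij}$, $\sum X_{ij}X_{ij}^\top$ and $\sum X_{ij}^\top X_{ij}$ have norm at most $b$. Take $a=v=b/p$. For $0<\tau\le1$ and $p\ge8b\tau^{-2}\log d$ we get
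\[
\Pr\Big(\Big\|\sum_{i,j}w_{ij}X_{ij}\Big\|\ge\tau\Big)\le2d^2e^{-3p\tau^2/(8b)}\le2/d .
\]

For (ii), take $X_{ij}=M_{ij}e_ie_j^\top/\|M\|$. By incoherence, the absolute entries and the squared row and column norms of $M/\|M\|$ are all at most $b=\mu'r'/n$.

For (iii), take $X_{ij}=z_{ij}z_{ij}^\top$, where $z_{ij}$ is $\Pi_\cK(e_ie_j^\top)$ viewed as a vector. Since $e_ie_j^\top\in\cS_{1/n}$, Lemma~\ref{lem:sparse}(iii) gives $\|X_{ij}\|\le b=2\mu r/n$. Also $\sum X_{ij}^2\preceq b\sum X_{ij}=b\,\Pi_\cK$. With $\tau=1/3$ we obtain, for all $K\in\cK$,
\[
\obs K^2-\fro K^2=\sum_{i,j}w_{ij}K_{ij}^2\ge-\tfrac13\fro K^2 .
\]
This suffices because $\sqrt{3/2}<5/4$.\qed

\begin{thebibliography}{99}
\bibitem{CSPW} V. Chandrasekaran, S. Sanghavi, P. A. Parrilo and A. S. Willsky. Rank-sparsity incoherence for matrix decomposition. \emph{SIAM J. Optim.} 21, 2011.
\bibitem{Chen} Y. Chen. Incoherence-optimal matrix completion. \emph{IEEE Trans. Inf. Theory} 61, 2015.
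\bibitem{CW} Y. Chen and M. J. Wainwright. Fast low-rank estimation by projected gradient descent: general statistical and algorithmic guarantees. arXiv:1509.03025.
\bibitem{GJZ} R. Ge, C. Jin and Y. Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. arXiv:1704.00708.
\bibitem{HKZ} D. Hsu, S. M. Kakade and T. Zhang. Robust matrix decomposition with outliers. arXiv:1011.1518.
\bibitem{KMO} R. H. Keshavan, A. Montanari and S. Oh. Matrix completion from a few entries. \emph{IEEE Trans. Inf. Theory} 56, 2010.
\bibitem{Recht} B. Recht. A simpler approach to matrix completion. \emph{J. Mach. Learn. Res.} 12, 2011.
\bibitem{TMC} T. Tong, C. Ma and Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. arXiv:2005.08898.
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
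\bibitem{Tu} S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. \emph{ICML}, 2016.
\bibitem{WW} T. Wang and K. Wei. Leave-one-out analysis for nonconvex robust matrix completion with general thresholding functions. arXiv:2407.19446.
\bibitem{YPCC} X. Yi, D. Park, Y. Chen and C. Caramanis. Fast algorithms for robust PCA via gradient descent. \emph{NIPS}, 2016. arXiv:1605.07784.
\bibitem{ZY} T. Zhang and Y. Yang. Robust PCA by manifold optimization. arXiv:1708.00257.
\bibitem{ZWG} X. Zhang, L. Wang and Q. Gu. A unified framework for low-rank plus sparse matrix recovery. arXiv:1702.06525.
\bibitem{ZL} Q. Zheng and J. Lafferty. Convergence analysis for rectangular matrix completion using Burer--Monteiro factorization and gradient descent. arXiv:1605.07051.
\end{thebibliography}

\end{document}
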